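# THE PRICE OF SEQUENTIAL PLANNING IN ZS-POSGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dynamic programming for two-player zero-sum partially observable stochastic games (zs-POSGs) rests on reductions to fully observed planning games. Recent work makes the backups cheaper by letting the planner treat the players in turn. We determine how far such reductions can go. Our results cover every finite planning game whose dynamics do not depend on the rewards and whose returns are nondecreasing and affine in them, as they are whenever policy values are preserved. Its states, transition probabilities and cycles are otherwise arbitrary.

Replacing one simultaneous move with $n$ actions per player by a turn-based game, to accuracy $\varepsilon$, takes size $\exp(\Theta(\varepsilon^{-2}\log^2 n))$. There are also two-stage zs-POSGs of size $\mathrm{poly}(H)$, in which one player has $H$ private histories, where turn-based planning takes size $2^{\Theta(H)}$ at every fixed nontrivial accuracy. For the same games, one matrix game of polynomial size is exact. With binary actions and observations, a reduction therefore needs, in the worst case, either backups exponential in the horizon or a size doubly exponential in it. The bounds are unconditional. They follow from an extension of the approximation method for monotone circuits to recursions with cycles.

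## 1 INTRODUCTION

Dynamic programming solves a large decision problem through many small ones (Bellman, 1957). In a turn-based stochastic game, each backup is a maximum or a minimum of expectations. With simultaneous moves, it is a matrix game (Shapley, 1953). A single agent with partial observations keeps this simplicity, since it can plan on its own history tree. For two-player zero-sum Partially Observable Stochastic Games (zs-POSGs), no comparable recursion is known. One global linear programme (LP) solves them in time polynomial in the game tree (Koller et al., 1996), but it does not split into small backups.

A substantial literature restores Bellman's recursion by moving to a fully observed planning problem. Common-information and occupancy-state reductions were developed for cooperative games (Nayyar et al., 2013; Dibangoye et al., 2016). Their zero-sum counterparts include occupancy games (Wiggers et al., 2016; Delage et al., 2023), public-belief games (Brown et al., 2020; Sokota et al., 2023), and the lossless reduction of Escudie et al. (2025). The planner's actions in these models are entire decision rules. Discretising them gives a model whose size is exponential in the number of private histories.

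Following Peralez et al. (2025), Escudie et al. (2026a) split each stage into one planning sub-stage per player. The planning game becomes turn-based, and its backup separates into smaller LPs. These LPs still grow with the number of private histories, which those authors identify as a remaining limitation. It is natural to try to continue the factorisation. A planner might treat one history at a time, announce probabilities digit by digit, use random checks, or refine its choices in a loop. If some such scheme produced a small planning game with small backups, algorithms for stochastic games would solve zs-POSGs directly. Recent progress on those algorithms makes this prospect more attractive (OpenAI, 2026; Soleymani & Farina, 2026).

We show that no such scheme exists. The closest earlier results come from circuit complexity, where dynamic programmes with a fixed structure are modelled as monotone circuits (Jerrum & Snir, 1982; Jukna, 2023). The approximation method (Razborov, 1985; Alon & Boppana, 1987) gives lower bounds for these circuits, and such bounds extend to real-valued gates (Pudlák, 1997; Haken & Cook, 1999). Monotone LPs are known to be far stronger than monotone circuits (Oliveira & Pudlák, 2019; Göös et al., 2019; Cavalar et al., 2025). Those separations concern acyclic circuits and exact decision problems. A planning game only has to approximate the value. It may also contain cycles, and the depth needed to unroll them is not bounded by its size.

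This paper makes three contributions. First, we determine the cost of making one simultaneous move sequential, up to a constant in the exponent. Enumerating the sparse strategies of Althöfer (1994) and Lipton & Young (1994) turns out to be optimal among all turn-based planning games. Second, we prove a tight exponential bound in the number of private histories, at any fixed accuracy better than that of a constant guess. We extend it to a trade-off between the size of a planning game and the size of its backups. Third, we extend the approximation method to monotone fixed-point equations, with no dependence on the discount factor or the convergence rate. To our knowledge, these are the first lower bounds for such reductions that make no assumption about what the planning states represent.

## 2 Preliminaries

We first separate the dynamics of a zs-POSG from its rewards, and then define the reductions under study. We write $[n]=\{1,\dots,n\}$, and $\log$ is to base two.

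### 2.1 Simultaneous-Move zs-POSGs

A *game form* $\mathcal G=(\mathcal S,\mathcal A_1,\mathcal A_2,\mathcal Z_1,\mathcal Z_2,p,b,\ell)$ consists of finite state, action and observation sets, a kernel $p(s',z_1,z_2\mid s,a_1,a_2)$, an initial distribution $b$, and a horizon $\ell$. The available actions may depend on the stage. The players act simultaneously. A policy $\pi_i$ maps player $i$'s private action–observation histories to action distributions. We denote by $\sigma_i$ the number of history–action pairs of player $i$, summed over all stages.

Let $\Omega$ be the set of triples $(s,a_1,a_2)$ that can occur at the last stage. A reward vector $r\in[0,1]^\Omega$ turns $\mathcal G$ into a zs-POSG with value
$$v^*_{\mathcal G}(r)\doteq\max_{\pi_1}\min_{\pi_2}\mathbb E_{\pi_1,\pi_2}[r(\omega)].$$
Using only terminal rewards strengthens our lower bounds. A discount factor $\gamma$ would multiply all values and errors by $\gamma^{\ell-1}$. The *$n\times n$ matrix form* has one state, one stage and $n$ actions per player.

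### 2.2 Finite Planning Models

**Definition 2.1.** A *planning model* $\mathcal P$ for $\mathcal G$ is a fully observed zero-sum stochastic game with a finite state set $\mathcal X$, an initial state $x_0$, and finite action sets $\mathcal D_1(x),\mathcal D_2(x)$. Each joint action $d$ at $x$ has a reward $\rho_r(x,d)\in\mathbb R$ and a sub-probability vector $\tau(\cdot\mid x,d)$. The missing mass is the probability of stopping. We require the following.

- **(P1)** Only the rewards $\rho_r$ depend on $r$.
- **(P2)** For some $j$, the probability of surviving $j$ steps is bounded away from one, over all states and joint policies.
- **(P3)** For every history-dependent joint policy, the expected total reward from $x_0$ is a nondecreasing affine function of $r$.

Condition (P2) covers finite horizons, discounting, and undiscounted sub-stages within a discounted stage. Condition (P3) holds for any reduction that preserves policy values, since each return is then $\mathbb E_{\pi_1,\pi_2}[r(\omega)]$ for some $(\pi_1,\pi_2)$. Some restriction of this kind is necessary: otherwise a single state could pay $v^*_{\mathcal G}(r)$.

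The Bellman operator of $\mathcal P$ is
$$(\Phi_r v)(x)\doteq\operatorname{val}\Big[\rho_r(x,d)+\sum_{x'}\tau(x'\mid x,d)\,v(x')\Big]_{d\in\mathcal D_1(x)\times\mathcal D_2(x)},\tag{1}$$
where $\operatorname{val}$ is the value of a matrix game. This operator is monotone, and (P2) makes one of its powers a sup-norm contraction. Its iterates thus converge to a unique fixed point, whose coordinate at $x_0$ we denote by $v^*_{\mathcal P}(r)$.

The model is *$\varepsilon$-accurate* if $|v^*_{\mathcal P}(r)-v^*_{\mathcal G}(r)|\le\varepsilon$ for all $r\in[0,1]^\Omega$. Its *size* is $\sum_x|\mathcal D_1(x)||\mathcal D_2(x)|$. A state is *sequential* if one of its two action sets is a singleton, and a model is sequential if all its states are. The *width* is the largest number of matrix entries at a non-sequential state. Sequential models are assigned width $2$, however many actions they have.

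**Examples.** The sequential occupancy model of Escudie et al. (2026a), restricted to any finite sets of decision rules chosen independently of $r$, is a sequential planning model. Restricting a simultaneous occupancy game or a public-belief game in the same way also gives a planning model. These models may further aggregate states, interpolate between them, or add entropy bonuses. Definition 2.1 does not require planning states to represent beliefs, or policies to be recoverable.

The following upper bounds use standard constructions. Part (b) is due to Althöfer (1994) and Lipton & Young (1994).

**Proposition 2.2** (Proof in App. A.1)**.** *Let $\varepsilon\in(0,1)$.*

*(a) Every game form has a sequential $\varepsilon$-accurate model of size at most $(1+\sigma_1)(2+\ell|\mathcal A_2|/\varepsilon)^{\sigma_2}$.*

*(b) The $n\times n$ matrix form has one of size at most $(n+1)\,n^{\lceil\ln(2n)/(2\varepsilon^2)\rceil}$.*

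## 3 The Price of Sequentialisation

In both constructions, one player announces a complete strategy from a finite list and the other responds. Our main results show that no planning model with small backups does substantially better.

### 3.1 One Simultaneous Move

**Theorem 3.1** (Proof in App. E)**.** *There are constants $c,C>0$ such that, for all sufficiently large $n$ and all $\varepsilon\in[n^{-1/400},c]$, the minimum size $N$ of a sequential $\varepsilon$-accurate model for the $n\times n$ matrix form satisfies*
$$\exp\big(c\,\varepsilon^{-2}\log^2 n\big)\le N\le\exp\big(C\,\varepsilon^{-2}\log^2 n\big).$$

The cost is therefore $n^{\Theta(\log n)}$ at small constant accuracy, and $2^{n^{\Omega(1)}}$ at accuracy $n^{-1/400}$. The entries of $r$ may be read as continuation values. In particular, the simultaneous backup of a stochastic game cannot be replaced by a turn-based sub-game of polynomial size, even one with cycles and arbitrary real probabilities.

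### 3.2 Private Histories

Private observations make the cost exponential even at constant accuracy. A model that always pays $1/2$ is $1/2$-accurate, so the next theorem covers every nontrivial value of $\varepsilon$.

**Theorem 3.2** (Proof in App. D)**.** *For every $\varepsilon\in(0,1/2)$ there are constants $q,c,C>0$ with the following property. For every sufficiently large power of two $H$, there is a two-stage game form $\mathcal G_H$ with at most $H^C$ states and actions. Player 2 makes one decision, with $H$ private histories and $q$ actions, and:*

*(a) every $\varepsilon$-accurate model of width $w$ has size at least $2^{cH/w}/H^C$;*

*(b) some sequential $\varepsilon$-accurate model has size at most $2^{CH}$;*

*(c) some model with one state and size at most $H^C$ is exact.*

By (a) and (b), sequential planning takes size $2^{\Theta(H)}$, which is polynomially related to the number $q^H$ of deterministic decision rules of player 2. Part (c) shows that the game itself is easy. The exponential cost comes from factorising its backup, and the size stays superpolynomial as long as $w=o(H/\log H)$.

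**Corollary 3.3** (Proof in App. D)**.** *For every $\varepsilon\in(0,1/2)$ there is $c>0$ such that, for every sufficiently large $\ell$, some game form of horizon $\ell$ has the following properties. Each player has two actions and two observations, and the state space and game tree have size $2^{O(\ell)}$. Every $\varepsilon$-accurate model has width at least $2^{c\ell}$ or size at least $2^{2^{c\ell}}$.*

Proposition 2.2(a) gives a matching upper bound of $2^{2^{O(\ell)}}$. For a single agent, the history tree is an exact sequential model of size $2^{O(\ell)}$. An opponent thus costs dynamic programming a second exponential, whereas the sequence-form LP remains singly exponential.

## 4 Monotone Backup Recursions

This section develops the lower-bound method. Section 4.1 writes a planning model as a system of monotone equations. Section 4.2 bounds the size of any such system that separates two suitable distributions of inputs.

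### 4.1 From Planning Models to Recursions

**Definition 4.1.** A *monotone recursion* of fan-in $w$ has a finite node set $V\supseteq[M]$, a root $o\in V$, and a map $F^I:\mathbb R^V\to\mathbb R^V$ for each $I\subseteq[M]$. For $i\in[M]$, we have $F^I_i(z)=\mathbf 1[i\in I]$. Every other component is independent of $I$ and is a nondecreasing function of at most $w$ coordinates of $z$. Each $F^I$ must have a fixed point $z^I$ such that
$$z\le F^I(z)\ \Rightarrow\ z\le z^I,\qquad z\ge F^I(z)\ \Rightarrow\ z\ge z^I.\tag{2}$$
The recursion *computes* the function $f(I)\doteq z^I_o$.

The components need not be continuous or efficiently computable, and their dependencies may be cyclic. We test models on *switched rewards*
$$r^I(\omega)\doteq\mathbf 1[i(\omega)\in I]\,\bar r(\omega),$$
where $i:\Omega\to[M]$ and $\bar r\in[0,1]^\Omega$ are fixed. In our games, $I$ is the set of actions through which player 1 can earn a reward.

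**Lemma 4.2** (Proof in App. A.2)**.** *If $\mathcal P$ has size $N$ and width $w$, then $I\mapsto v^*_{\mathcal P}(r^I)$ is computed by a monotone recursion of fan-in $w$ with at most $36MN^2$ nodes.*

### 4.2 Approximation with Cycles

A nonempty family of subsets of $[M]$ is *spread* if, for every set $A$, at most a fraction $M^{-|A|/2}$ of its members contain $A$. Spread families and the closure operation used below come from work on robust sunflowers (Rossman, 2014; Alweiss et al., 2021; Cavalar et al., 2022).

**Theorem 4.3** (Proof in App. B)**.** *Let $M\ge16$ and $t\ge1$ be integers. Let $I$ and $P$ be random subsets of $[M]$ such that:*

- **(A1)** *$\Pr[T\subseteq I]\le2M^{-3|T|/4}$ for every $T$;*
- **(A2)** *$\Pr[T\subseteq P]\ge M^{-t/2}$ whenever $|T|\le t$;*
- **(A3)** *every spread family of $j$-element sets, with $1\le j\le t$, has a member inside $P$ with probability at least $1-M^{-3t}/4$.*

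*Suppose a monotone recursion of fan-in $w$ computes $f$, and $f(I)>f(P)$ for every realisation of $I$ and every realisation of $P$. Then it has at least $M^{t/(4w)}/4$ nodes.*

The classical method approximates gates one after another and adds up their errors. Applied to value iteration, it would pay once per iteration. We instead choose all approximators simultaneously, as a fixed point. They form a supersolution on most inputs $I$ and a subsolution on most inputs $P$. Property (2) then compares them with the true values, so each node contributes its error only once.

## 5 Hard Games from Uncorrelated Replies

We now reduce the hypotheses of Theorem 4.3 to a condition on pairs. Let $\mu$ be a distribution on a finite set $\mathcal A$ of candidate actions for player 1, and let $Y$ be a finite set of replies for player 2. We use a function $\varphi(a,y)$ that is nonzero only when reply $y$ defeats action $a$.

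**Theorem 5.1** (Proof in App. C.1)**.** *Let $M$ exceed an absolute constant, and suppose that $M^{200}\le|Y|\le2^{M^{1/100}}$. Let $\varphi:\mathcal A\times Y\to\mathbb R$ satisfy $|\varphi-1|\le M^{1/100}$ and*
$$\big|\mathbb E_{a\sim\mu}[(\varphi(a,y)-1)(\varphi(a,y')-1)]\big|\le M^{-8}\qquad\text{for all }y\ne y'.\tag{3}$$
*Put $K\doteq\lfloor M^{1/4}\rfloor$. Let "balanced" be any property of multisets that $K$ independent samples from $\mu$ have with probability at least $3/4$.*

*Then there are $a_1,\dots,a_M\in\mathcal A$ for which the following holds, with $P_y\doteq\{i:\varphi(a_i,y)\ne0\}$. Suppose a monotone recursion of fan-in $w$ satisfies $f(I)>f(P_y)$ for every $y\in Y$ and every $K$-element set $I$ with $(a_i)_{i\in I}$ balanced. Then it has at least $|Y|^{1/(1600w)}/4$ nodes.*

In particular, suppose that $v^*_{\mathcal G}(r^I)-v^*_{\mathcal G}(r^{P_y})>2\varepsilon$ for all such $I$ and $y$. By Lemma 4.2, every $\varepsilon$-accurate model of width $w$ then has size
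$$N\ \ge\ \frac{|Y|^{1/(3200w)}}{12\sqrt M}.\tag{4}$$

The events that two replies defeat a random action are too correlated to satisfy (3) directly. Allowing $\varphi$ to take negative values lets us cancel their low-order correlations. This use of moment matching follows an idea from statistical-query lower bounds (Diakonikolas et al., 2017).

**Lemma 5.2** (Proof in App. C.2)**.** *Let $q\ge2$, $m\ge1$ and $0<\beta\le\alpha<1$. There is a function $\chi:\{0,1\}^m\to\mathbb R$ with $|\chi|\le(2q)^m$ that vanishes on vectors with more than $\alpha m$ zeros and has the following property. Let $(\zeta_g,\zeta'_g)$, for $g\in[m]$, be independent pairs of bits, each bit being $1$ with probability $1/q$. If their correlation coefficients satisfy $\sum_g|\varrho_g|\le\beta m$, then*
$$\big|\mathbb E[(\chi(\zeta)-1)(\chi(\zeta')-1)]\big|\le(2q)^{2m}(\beta/\alpha)^{\alpha m}.$$

**The game with private histories.** Each action of player 1 is a short list of question–answer pairs. Nature selects one pair and shows its question to player 2, who tries to guess the answer. If the rewarded lists form a random sample, the answer is almost uniform given the question, and player 1 wins. If they all nearly agree with one decision rule $y$, player 2 wins by using it. We take $Y$ to be a code of $2^{\Omega(H)}$ decision rules.

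**The matrix game.** Actions are random sign vectors, and each reply is uniform on $\Theta(\varepsilon^{-2}\log n)$ columns. There are $\exp(\Omega(\varepsilon^{-2}\log^2n))$ such replies with small pairwise overlaps, which gives the exponent in Theorem 3.1.

## 6 Conclusion

We established tight bounds on the size of sequential planning models, both for one simultaneous move and for games with private histories. In the worst case, enumerating strategies is optimal up to a constant in the exponent. A different planning state, a finer division into sub-stages, or a cyclic model does not change this. Among reductions that preserve policy values and fix their dynamics independently of the rewards, large backups are necessary to avoid a doubly exponential dependence on the horizon.

**Limitations.** The results are asymptotic, their constants are far from practical, and $\mathcal G_H$ is obtained by a probabilistic argument. We do not know whether the dependence on $w$ is tight. The theorems bound the size of reductions, rather than the runtime of every solver. Methods that adapt their envelopes or trajectories to the rewards (Delage et al., 2023; Escudie et al., 2026a;b) are not themselves planning models in the sense of Definition 2.1.

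## AI use statement

This paper, including its proofs, was produced by an AI system. The proofs have not been machine-checked or refereed.

# Appendix — Detailed Proofs

## A Proofs for Planning Models

### A.1 Proof of Proposition 2.2

**Part (a).** Put $J\doteq\lceil\ell|\mathcal A_2|/\varepsilon\rceil$. At $x_0$, player 2 selects a policy whose probabilities are multiples of $1/J$. There are at most $(J+1)^{\sigma_2}$ choices. Player 1 then plans on its own history tree against that policy. Transitions are the conditional laws of its next observation, and final rewards are conditional expectations of $r$. By perfect recall, these laws do not depend on player 1's policy. The model satisfies (P1)–(P3) and has the stated size.

Every action distribution is within total variation $\varepsilon/\ell$ of a grid distribution. Coupling over the $\ell$ stages shows that rounding a policy changes any return by at most $\varepsilon$. Hence $v^*_{\mathcal G}\le v^*_{\mathcal P}\le v^*_{\mathcal G}+\varepsilon$.

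**Part (b).** Put $J\doteq\lceil\ln(2n)/(2\varepsilon^2)\rceil$. Player 1 announces a list of $J$ rows, player 2 selects a column, and the reward is the average entry. Sample the list from an optimal mixed strategy. By Hoeffding's inequality, the probability that some column averages less than $v^*_{\mathcal G}(r)-\varepsilon$ is at most $ne^{-2J\varepsilon^2}\le1/2$. Hence $v^*_{\mathcal G}-\varepsilon\le v^*_{\mathcal P}\le v^*_{\mathcal G}$. □

### A.2 Proof of Lemma 4.2

Delete the states that no joint policy reaches from $x_0$. We use reward shaping (Ng et al., 1999). For $\theta:\mathcal X\to\mathbb R$, replace $\rho_r(x,d)$ by
$$\rho_r(x,d)+\sum_{x'}\tau(x'\mid x,d)\,\theta(x')-\theta(x).$$
By telescoping and (P2), this subtracts $\theta(x)$ from every return starting at $x$, and from the value at $x$. Add a new initial state with one action, which pays $\theta(x_0)$ and moves to $x_0$. This restores the initial returns and value, and increases the size by one.

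**Step 1 — Affine rewards.** Fix a stationary joint policy $\pi^0$, and shape with its return $\theta_r(x)$. Given $(x,d)$, choose a joint policy and a finite history of positive probability ending at $x$. Compare two continuations after this history: following $\pi^0$, or playing $d$ and then following $\pi^0$.

Their returns from $x_0$ differ by the probability of the history times the shaped reward of $(x,d)$. By (P1) and (P3), that reward is affine in $r$. So is the new initial reward $\theta_r(x_0)$.

**Step 2 — Nonnegative coefficients.** Write each reward as a constant plus $\sum_\omega\lambda_\omega(x,d)\,r(\omega)$. Let $\theta_\omega(x)$ be the minimum, over joint policies, of the expected total of $\lambda_\omega$ from $x$. The optimality equation of this terminating decision process gives
$$\lambda_\omega(x,d)+\sum_{x'}\tau(x'\mid x,d)\,\theta_\omega(x')-\theta_\omega(x)\ge0.$$
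At the initial state, $\theta_\omega\ge0$ by (P3). Shaping with $\sum_\omega r(\omega)\theta_\omega$ therefore makes every coefficient of every $r(\omega)$ nonnegative. The resulting size is $N'\le N+2\le3N$.

**Step 3 — The recursion.** Under $r^I$, each matrix entry in (1) is a constant plus a nonnegative combination of the $M$ input bits and at most $N'$ state values. Compute it by a chain of at most $M+N'$ nodes of fan-in two. At a sequential state, combine the entries by a chain of binary maxima or minima. At any other state, use one $\operatorname{val}$ node, which is nondecreasing and has fan-in at most $w$.

The last node built for a state carries its value, and that of the initial state is the root. The number of nodes is at most $M+N'(M+N')+N'\le36MN^2$.

**Step 4 — Comparison.** Extend the fixed point of $\Phi_{r^I}$ along these chains to obtain $z^I$. Suppose $z\le F^I(z)$, and let $z_{\mathcal X}$ be the restriction of $z$ to state values. Following the chains gives $z_{\mathcal X}\le\Phi_{r^I}z_{\mathcal X}$. Iterating the monotone operator $\Phi_{r^I}$ yields $z_{\mathcal X}\le z^I_{\mathcal X}$, and following the chains again gives $z\le z^I$. The second implication in (2) is symmetric. □

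## B Approximation with Cycles — Proof of Theorem 4.3

Suppose that $|V|<M^{t/(4w)}/4$, and put $k\doteq\lfloor t/w\rfloor$. A *term* is a subset of $[M]$ of size at most $t$. There are at most $2M^t$ terms. A *table* is a real function $c$ on terms, and we write
$$\hat c(S)\doteq\max\{c(T):T\subseteq S,\ T\text{ a term}\},\qquad S\subseteq[M].$$

**Step 1 — Closure.** Call a table *closed* if it satisfies two rules:

1. $c(T')\ge c(T)$ for all terms $T\subseteq T'$.
2. $c(T_0)\ge\min_{U\in\mathcal F}c(T_0\cup U)$ for every spread family $\mathcal F$ of $j$-element sets disjoint from $T_0$, where $j\ge1$ and $|T_0|+j\le t$.

Starting from a table $g$, repeatedly choose a violated inequality and raise its left-hand entry to its right-hand side. All entries remain among the original values of $g$. The process thus stops at a closed table after at most $(2M^t)^2$ steps. By induction, it stays below every closed table that dominates $g$. Its result $\operatorname{cl}(g)$ is therefore the least such table, and $\operatorname{cl}$ is monotone.

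A step of the first kind does not change $\hat c$. A step of the second kind can change $\hat c(P)$ only if $P$ contains no member of $\mathcal F$. By (A3), every fixed table $g$ satisfies
$$\Pr\big[\widehat{\operatorname{cl}(g)}(P)\ne\hat g(P)\big]\le4M^{2t}\cdot M^{-3t}/4=M^{-t}.\tag{5}$$

**Step 2 — Few essential terms.** A term $T$ is *essential* for a closed table $c$ if $c(T)>c(T')$ for every $T'\subsetneq T$. We claim that at most $M^{j/2}$ essential terms have size $j$.

Suppose otherwise. Choose an inclusion-maximal set $T_0$ contained in more than $M^{(j-|T_0|)/2}$ of these terms. Such a set exists, because the empty set qualifies, and it has $|T_0|<j$. Remove $T_0$ from the terms containing it, and call the resulting family $\mathcal F$.

By maximality, a nonempty set $A$ disjoint from $T_0$ lies in at most $M^{(j-|T_0|-|A|)/2}<M^{-|A|/2}|\mathcal F|$ members. Hence $\mathcal F$ is spread. Rule 2 gives $c(T_0)\ge c(T_0\cup U)$ for some $U\in\mathcal F$, which contradicts essentiality.

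**Step 3 — A fixed point of tables.** Since $z^\varnothing\le F^{[M]}(z^\varnothing)$, property (2) gives $z^\varnothing\le z^{[M]}$. Consider collections $c=(c_u)_{u\in V}$ of tables with $z_u^\varnothing\le c_u(T)\le z_u^{[M]}$. They form a complete lattice. Writing $c(T)=(c_u(T))_{u\in V}$, define
$$g_u(T)\doteq F_u^T(c(T)),\qquad\Psi(c)_u\doteq\operatorname{cl}(g_u).$$
The map $\Psi$ is monotone. It preserves the lattice, because
$$z^\varnothing=F^\varnothing(z^\varnothing)\le F^T(c(T))\le F^{[M]}(z^{[M]})=z^{[M]}$$
and closure introduces no new values. Every monotone self-map of a complete lattice has a fixed point (Tarski, 1955). Fix one, so that $c_u=\operatorname{cl}(g_u)$ for all $u$, and write $\hat c(S)=(\hat c_u(S))_{u\in V}$.

**Step 4 — A subsolution at $P$.** By (5), with probability at least $1-|V|M^{-t}$ every node satisfies
$$\hat c_u(P)=\max_{T\subseteq P}F_u^T(c(T))\le F_u^P(\hat c(P)).$$
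On this event, (2) gives $\hat c_o(P)\le f(P)$.

**Step 5 — A supersolution at $I$.** By Step 2 and (A1), the probability that $I$ contains an essential term of size greater than $k$, for some node, is at most
$$2|V|\sum_{j>k}M^{-j/4}\le4|V|M^{-(k+1)/4}<1.$$
Fix a realisation $I$ that contains none. An inclusion-minimal term attaining $\hat c_u(I)$ is essential, so each $\hat c_u(I)$ is attained on a term of size at most $k$.

For a non-input node $u$, let $T\subseteq I$ be the union of these terms over its at most $w$ arguments. Then $|T|\le wk\le t$. By Rule 1, $c(T)$ agrees with $\hat c(I)$ on those arguments. For an input node $u$, take $T=\{u\}\cap I$ instead. In both cases,
$$F_u^I(\hat c(I))=F_u^T(c(T))=g_u(T)\le c_u(T)\le\hat c_u(I).$$
Hence (2) gives $\hat c_o(I)\ge f(I)$.

**Step 6 — Contradiction.** Choose a term $T\subseteq I$ with $c_o(T)\ge f(I)$. By (A2),
$$\Pr[T\subseteq P]\ge M^{-t/2}>|V|M^{-t}.$$
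Some realisation $P$ therefore contains $T$ and satisfies Step 4. For it, $f(P)\ge\hat c_o(P)\ge c_o(T)\ge f(I)$, contrary to the hypothesis. □

## C Uncorrelated Replies — Proofs of Theorem 5.1 and Lemma 5.2

### C.1 Proof of Theorem 5.1

Put $t\doteq\lfloor\log|Y|/(200\log M)\rfloor$ and $B\doteq M^{1/100}$. Then $1\le t\le B$ and $M^{200t}\le|Y|\le M^{400t}$. Draw $a_1,\dots,a_M$ independently from $\mu$, and write $\psi_i(y)\doteq\varphi(a_i,y)-1$. Throughout, $y$ is uniform on $Y$.

**Step 1 — Small joint correlations.** Call a list $(i_1,\dots,i_L)\in[M]^L$ *diverse* if at least $L/2$ indices occur in it exactly once. For such a list with $1\le L\le42t$, let $W\doteq\mathbb E_y\prod_{l=1}^L\psi_{i_l}(y)$.

Write $W^2$ as an expectation over independent $y$ and $y'$. For fixed $y,y'$, the expectation over the actions factorises over distinct indices. If $y\ne y'$, each index that occurs once contributes a factor of absolute value at most $M^{-8}$, by (3). The event $y=y'$ has probability at most $M^{-4L}$. Hence
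$$\mathbb E[W^2]\le2B^{2L}M^{-4L}.$$
Markov's inequality and a union bound over the $M^L$ lists of each length show that
$$\Big|\mathbb E_y\prod_{l=1}^L\psi_{i_l}(y)\Big|\le M^{-L}\quad\text{for every diverse list with }L\le42t,\tag{6}$$
except with probability at most $\sum_{L\ge1}2B^{2L}M^{-L}<1/2$.

**Step 2 — Condition (A1).** The expected fraction of unbalanced $K$-element sets is at most $1/4$. With probability at least $1/2$, this fraction is at most $1/2$. Fix actions for which this holds together with (6).

Let $I$ be uniform among the balanced $K$-element sets, and let $P\doteq P_y$. Then $\Pr[T\subseteq I]\le2(K/M)^{|T|}\le2M^{-3|T|/4}$.

**Step 3 — Condition (A2).** For $|T|\le t$, expanding the product and applying (6) gives
$$\mathbb E_y\prod_{i\in T}(1+\psi_i(y))\ge2-(1+1/M)^t\ge1/2.$$
The product vanishes unless $T\subseteq P_y$, and its absolute value is at most $(2B)^t$. Hence $\Pr[T\subseteq P]\ge(2B)^{-t}/2\ge M^{-t/2}$.

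**Step 4 — Expansion of a spread family.** Let $\mathcal F$ be a spread family of $j$-element sets, with $1\le j\le t$. For $s\in[j]$, let $U$ be a uniform $s$-element subset of a uniform member of $\mathcal F$, and put $Z_s(y)\doteq\mathbb E_U\prod_{i\in U}\psi_i(y)$. Then
$$\frac1{|\mathcal F|}\sum_{T\in\mathcal F}\prod_{i\in T}(1+\psi_i(y))=1+\sum_{s=1}^j\binom jsZ_s(y).$$
If $P_y$ contains no member of $\mathcal F$, the left-hand side is zero. Since $\sum_{s\ge1}\binom js(2t)^{-s}\le e^{1/2}-1<1$, some $s$ must then satisfy $|Z_s(y)|\ge(2t)^{-s}$.

**Step 5 — A moment bound.** Fix $s$. Put $\nu\doteq2\lceil20t/s\rceil$ and $L\doteq\nu s$, so that $40t\le L\le42t$. Let $U_1,\dots,U_\nu$ be independent copies of $U$. Their concatenation is a list of length $L$, with $R\doteq L-|U_1\cup\dots\cup U_\nu|$ repetitions. At least $L-2R$ indices occur exactly once, so the list is diverse when $R\le L/4$.

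Put $\lambda\doteq\sqrt M/L\ge1$. For any fixed set $S$ with $|S|\le L$, spreadness gives
$$\mathbb E\,\lambda^{|U\cap S|}=\sum_{A\subseteq S}(\lambda-1)^{|A|}\Pr[A\subseteq U]\le(1+\lambda/\sqrt M)^L\le e.$$
Apply this to each copy in turn, with $S$ the union of the earlier copies. We obtain $\mathbb E\lambda^R\le e^\nu\le e^L$, and so $\Pr[R>L/4]\le(e\lambda^{-1/4})^L$. Using (6) for diverse lists and the bound $B^L$ for the others,
$$\mathbb E_yZ_s(y)^\nu\le M^{-L}+(eB\lambda^{-1/4})^L.$$

**Step 6 — Condition (A3).** For large $M$, we have
$$2etB\lambda^{-1/4}\le14\,t^{5/4}BM^{-1/8}\le14M^{-0.1025}\le M^{-1/10}.$$
Since $\nu$ is even, Markov's inequality gives
$$\Pr\big[|Z_s|\ge(2t)^{-s}\big]\le(2t/M)^L+(2etB\lambda^{-1/4})^L\le2M^{-L/10}\le2M^{-4t}.$$
Summing over $s$ bounds the failure probability in (A3) by $2tM^{-4t}\le M^{-3t}/4$.

Theorem 4.3 now gives at least $M^{t/(4w)}/4\ge|Y|^{1/(1600w)}/4$ nodes. □

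### C.2 Proof of Lemma 5.2

**Step 1 — Interpolation.** Let $\zeta^T$ be the vector whose zeros are exactly $T$. By Möbius inversion, every multilinear polynomial $f$ of degree at most $\alpha m$ satisfies
$$f(\zeta)=\sum_{|S|\le\alpha m}\Big(\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(\zeta^T)\Big)\prod_{g\in S}(1-\zeta_g).$$
Taking expectations gives $\mathbb Ef=\sum_{|T|\le\alpha m}\lambda_Tf(\zeta^T)$, with coefficients $|\lambda_T|\le2^m$ that do not depend on $f$.

Set $\chi(\zeta^T)\doteq\lambda_T/\Pr[\zeta=\zeta^T]$ for $|T|\le\alpha m$, and $\chi\doteq0$ elsewhere. Every vector has probability at least $q^{-m}$, so $|\chi|\le(2q)^m$. By construction, $\mathbb E[(\chi-1)f]=0$ for every such $f$.

**Step 2 — Correlation.** Expand $\chi-1$ in the orthonormal basis of products of standardised bits, with coefficients $\chi_S$. Step 1 gives $\chi_S=0$ for $|S|\le\alpha m$, and $\sum_S\chi_S^2=\operatorname{Var}\chi\le(2q)^{2m}$. Independence of the pairs gives
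$$\mathbb E[(\chi(\zeta)-1)(\chi(\zeta')-1)]=\sum_{|S|>\alpha m}\chi_S^2\prod_{g\in S}\varrho_g.$$
For $|S|>\alpha m$, the arithmetic–geometric mean inequality yields $\prod_{g\in S}|\varrho_g|\le(\beta m/|S|)^{|S|}\le(\beta/\alpha)^{\alpha m}$. □

## D Private Histories — Proofs of Theorem 3.2 and Corollary 3.3

*Proof of Theorem 3.2.* Choose a power of two $q$ with $1-3/q>2\varepsilon$, and put
$$m\doteq\log H,\qquad M\doteq(4q)^{100m},\qquad\alpha\doteq1/q,\qquad\beta\doteq(4q)^{-803q}.$$
For fixed $\varepsilon$, the number $M$ is polynomial in $H$.

**Step 1 — Actions and replies.** A candidate action is a list $a=((h_g,\kappa_g))_{g\in[m]}$ of question–answer pairs, drawn uniformly from $([H]\times[q])^m$. A reply is a map $y:[H]\to[q]$.

Draw $\lfloor e^{\beta^2H/8}\rfloor$ replies uniformly and independently. By Hoeffding's inequality, the fraction of questions on which two of them agree differs from $1/q$ by more than $\beta/2$ with probability at most $2e^{-\beta^2H/2}$. A union bound gives a set $Y$ of that size in which no pair does so.

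**Step 2 — Correlations.** Put $\zeta_g(a,y)\doteq\mathbf 1[y(h_g)=\kappa_g]$. This bit is $1$ with probability $1/q$, and different slots $g$ are independent. If distinct $y,y'\in Y$ agree on a fraction $\theta$ of the questions, then
$$|\varrho_g|=\frac{|\theta-1/q|}{1-1/q}\le\beta.$$
Let $\varphi(a,y)\doteq\chi(\zeta(a,y))$, with $\chi$ from Lemma 5.2. Then $|\varphi-1|\le(4q)^m=M^{1/100}$, and the left-hand side of (3) is at most
$$(2q)^{2m}(\beta q)^{m/q}\le(4q)^{-800m}=M^{-8}.$$
For large $H$, we also have $M^{200}\le|Y|\le2^H\le2^{M^{1/100}}$.

**Step 3 — Balanced samples.** Call $K$ actions *balanced* if the empirical distribution of their $Km$ pairs is within $\ell_1$-distance $1/q$ of the uniform distribution on $[H]\times[q]$. By the Cauchy–Schwarz inequality, the expected distance is at most $\sqrt{Hq/(Km)}$. This tends to zero, because $K\ge H^2$. Theorem 5.1 therefore applies for large $H$. Fix the actions $a_i=((h_{i,g},\kappa_{i,g}))_g$ that it provides.

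**Step 4 — The game and part (a).** At the first stage of $\mathcal G_H$, player 1 selects $i\in[M]$. Nature draws $g\in[m]$ uniformly, the state becomes $(i,g)$, and player 2 observes only $h_{i,g}$. At the second stage, player 2 selects $\kappa\in[q]$. The inactive player has a single action at each stage. Use the switched rewards
$$r^I(i,g,\kappa)\doteq\mathbf 1[i\in I]\,\mathbf 1[\kappa\ne\kappa_{i,g}].$$

If $I$ is balanced, let player 1 choose uniformly from $I$. The selected pair then has the empirical distribution of Step 3. Any decision rule guesses its answer with probability at most $2/q$, so $v^*_{\mathcal G_H}(r^I)\ge1-2/q$.

Under $r^{P_y}$, let player 2 use $y$. Actions outside $P_y$ earn zero. Actions in $P_y$ disagree with $y$ in at most $m/q$ slots, by the support property of $\chi$. Hence $v^*_{\mathcal G_H}(r^{P_y})\le1/q$.

The gap is at least $1-3/q>2\varepsilon$. Since $|Y|=2^{\Omega(H)}$, inequality (4) proves (a).

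**Step 5 — Parts (b) and (c).** Proposition 2.2(a), with $\sigma_1=2M$ and $\sigma_2=1+qH$, gives (b).

For (c), take any $r$ and put $R_i(h,\kappa)\doteq\frac1m\sum_{g:h_{i,g}=h}r(i,g,\kappa)\ge0$. Then $v^*\doteq v^*_{\mathcal G_H}(r)$ is the minimum of $\max_i\langle R_i,\pi\rangle$ over decision rules $\pi$ of player 2. Consider the matrix game with rows $(i,h')$, columns $(h,\kappa)$, and entries
$$H\,R_i(h,\kappa)+1-H\,\mathbf 1[h=h'].$$
Played once, it is a planning model of size $MH^2q$.

Write a mixed column strategy as $\pi/H$, and put $\delta\doteq1-\min_h\sum_\kappa\pi(h,\kappa)\in[0,1]$. The best row earns $\max_i\langle R_i,\pi\rangle+\delta$. Decision rules have $\delta=0$, so the matrix value is at most $v^*$. In general, $\pi\ge(1-\delta)\pi'$ entrywise for some decision rule $\pi'$. The best row thus earns at least $(1-\delta)v^*+\delta\ge v^*$, and the model is exact. □

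*Proof of Corollary 3.3.* The numbers $M$, $H$ and $q$ are powers of two. Let player 1 enter $i$ one bit at a time. Nature then draws $g$ and sends the bits of $h_{i,g}$ to player 2, who enters $\kappa$ one bit at a time. The state records the stage, the entered bits and $g$. All other actions are ignored, and all other observations are constant.

This takes $(100\log(4q)+1)m+\log q$ stages. Choose the largest $m$ for which this number is at most $\ell$, and add idle stages at the start. Then $H=2^{\Omega(\ell)}$, while the state space and game tree have size $2^{O(\ell)}$.

Ignored actions provide only private randomisation. For rewards that depend only on $(i,g,\kappa)$, the value is therefore that of $\mathcal G_H$. Restricting an $\varepsilon$-accurate model to these rewards gives an $\varepsilon$-accurate model for $\mathcal G_H$. By Theorem 3.2(a), either its width exceeds $\sqrt H$ or its size is $2^{\Omega(\sqrt H)}$. □

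## E One Simultaneous Move — Proof of Theorem 3.1

The upper bound is Proposition 2.2(b). For the lower bound, choose absolute constants $\eta\le1$, then $\alpha\le1/4$, then $\beta\le\alpha$, all positive and small enough that for every $m\ge1$,
$$2^m(2\eta)^{m/2}+2^me^{-\eta^2m/(128\alpha)}\le2^{-2500m},\qquad16^m(\beta/\alpha)^{\alpha m}\le2^{-2500m}.\tag{7}$$
Assume $n^{-1/400}\le\varepsilon\le\eta/128$. Let $G$ be the largest odd integer with $\sqrt G<\eta/(64\varepsilon)$. Then $G=\Theta(\varepsilon^{-2})$ and $G\le n^{1/200}$. Put
$$m\doteq\Big\lfloor\frac{\log n}{300}\Big\rfloor,\quad M\doteq2^{300m},\quad D\doteq mG,\quad Q\doteq\lfloor\sqrt n\rfloor,\quad\Delta\doteq\frac{\eta}{8\sqrt G}.$$
We have $\Delta>8\varepsilon$ and $2^{-300}n\le M\le n$. For large $n$, also $DQ\le n$.

**Step 1 — Actions and replies.** Index columns by $[D]\times[Q]$. A candidate action $a$ is a uniform sign vector on these columns. A reply $y\in[Q]^D$ stands for the uniform distribution on the columns $(j,y_j)$, for $j\in[D]$.

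At most $2^DQ^{(1-\beta)D}$ replies agree with a given one in more than $\beta D$ positions. Greedy selection therefore gives a set $Y$ with pairwise agreement at most $\beta D$ and
$$|Y|\ge(Q^\beta/2)^D\ge n^{\beta D/4}.$$
For large $n$, this is at least $M^{200}$. Moreover, $\log|Y|\le D\log n\le M^{1/100}$.

**Step 2 — Correlations.** Split $[D]$ into $m$ groups of size $G$. Let $X_g(a,y)$ be the sum of $a(j,y_j)$ over group $g$, and put $\zeta_g(a,y)\doteq\mathbf 1[X_g>0]$. These bits are uniform because $G$ is odd. Different groups use disjoint columns and are independent.

Suppose $y$ and $y'$ agree in $e_g$ positions of group $g$. Then $\varrho_g$ is the sum of the squared Fourier coefficients of the $\pm1$-valued majority function over subsets of these positions. Majority is symmetric and has mean zero. At each level $s\ge1$, these subsets carry a fraction $\binom{e_g}s/\binom Gs\le e_g/G$ of the weight. Hence $0\le\varrho_g\le e_g/G$, and $\sum_g\varrho_g\le\beta m$ for distinct $y,y'\in Y$.

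Lemma 5.2 with $q=2$, together with (7), gives
$$\big|\mathbb E_a[(\chi(\zeta(a,y))-1)(\chi(\zeta(a,y'))-1)]\big|\le2^{-2500m}.\tag{8}$$

**Step 3 — Enforcing a margin.** Define
$$\varphi(a,y)\doteq\chi(\zeta(a,y))\,\mathbf 1\Big[\sum_gX_g(a,y)\ge\Delta D\Big],$$
and note that $\Delta D=\eta m\sqrt G/8$. For a fixed $y$, consider two exceptional events.

- At least $m/2$ groups have $|X_g|<\eta\sqrt G$. Each value of $X_g$ has probability at most $1/\sqrt G$, and this interval contains at most $2\eta\sqrt G$ odd integers. The event thus has probability at most $2^m(2\eta)^{m/2}$.
- Some set of at most $\alpha m$ groups has total at most $-\Delta D$. By Hoeffding's inequality and a union bound, this has probability at most $2^me^{-\eta^2m/(128\alpha)}$.

Suppose that neither event occurs and that $\chi(\zeta)\ne0$. Then at most $\alpha m\le m/4$ groups are negative, so at least $m/4$ groups have $X_g\ge\eta\sqrt G$. The positive groups total at least $2\Delta D$, and the negative groups total more than $-\Delta D$. The indicator in $\varphi$ is therefore one.

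By (7), $\varphi(a,y)$ differs from $\chi(\zeta(a,y))$ with probability at most $2^{-2500m}$. Both functions are within $8^m=M^{1/100}$ of one. Together with (8), this bounds the left-hand side of (3) by
$$(1+4\cdot8^{2m})\,2^{-2500m}\le2^{-2400m}=M^{-8}.$$

**Step 4 — Balanced samples.** Call $K$ actions *balanced* if their average in every column is at most $\Delta/2$. Independent samples fail this condition with probability at most $ne^{-K\Delta^2/8}$. Since $K=\Omega(n^{1/4})$ and $\Delta^2\ge n^{-1/200}$, this probability tends to zero. Theorem 5.1 applies for large $n$, uniformly in $\varepsilon$. Fix the actions $a_1,\dots,a_M$ that it provides.

**Step 5 — The value gap.** For a row $i\in[M]$ and a column $\xi\in[D]\times[Q]$, put
$$r^I(i,\xi)\doteq\mathbf 1[i\in I]\,\frac{1-a_i(\xi)}2.$$
Pad this matrix to size $n\times n$ with zero rows and repeated columns, which leaves its value unchanged.

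If $I$ is balanced, the uniform strategy on $I$ guarantees at least $1/2-\Delta/4$. Under $r^{P_y}$, the reply $y$ holds every row to at most $1/2-\Delta/2$, by the margin in the definition of $\varphi$. The gap is at least $\Delta/4>2\varepsilon$. Inequality (4) with $w=2$ now gives
$$N\ge\frac{n^{\beta D/25600}}{12\sqrt n}.$$
Since $D=\Theta(\varepsilon^{-2}\log n)$, this is $\exp(\Omega(\varepsilon^{-2}\log^2n))$. □
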